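# Near-Optimal Adaptive Node Splitting Is NP-Hard for Error-Based Symbolic Interval Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the VERINET algorithm of Henriksen and Lomuscio can be improved by a better choice of the nodes to split. For every $\varepsilon>0$, it is NP-hard to tell whether a safe ReLU network with $N$ hidden nodes can be verified with $N^\varepsilon$ branches or requires $2^{N-N^\varepsilon}$, although $2^N$ always suffice. The networks have two hidden layers and skip connections. A gap of $N^\varepsilon$ against $2^{N^{1-\varepsilon}}$ remains when the lower slope of the relaxation is any non-constant function of the ratio of a node's bounds, as in CROWN and DeepPoly. For Sigmoid and Tanh, with VERINET's optimal relaxations and split points, one hidden layer gives a gap of $N$ against $2^{\Omega(N)}$. All three results exploit the fact that a split can make a bound worse. For ReLU networks where this cannot happen, a classical search finds a tree of size quasi-polynomial in $N$ and the optimum.

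## 1 INTRODUCTION

Complete verifiers for neural networks commonly alternate between bounding the output and splitting a hidden node. On safe problems their cost is governed by the number of branches, so the choice of node has received much attention.

Henriksen and Lomuscio [12] introduced an adaptive choice for error-based symbolic interval propagation (ESIP). Their tool, VERINET, splits the node with the largest impact-score, whatever its layer. They also derived area-optimal relaxations for Sigmoid and Tanh. For ReLU networks with $N$ hidden nodes, their completeness proof gives a bound of $2^N$ branches. Since verification is coNP-hard [14], large trees must sometimes be expected. One may still hope for a strategy that finds a small tree whenever one exists.

We show that this hope fails, under standard complexity assumptions. Firstly, for ReLU networks with two hidden layers and skip connections, it is NP-hard to distinguish an optimum of at most $N^\varepsilon$ branches from one of at least $2^{N-N^\varepsilon}$. Unless NP = RP, every polynomial-time strategy therefore nearly attains the $2^N$ bound on some problems that need only $N^\varepsilon$ branches. Secondly, hardness with a slightly smaller gap holds for every non-constant rule that sets the lower slope from the ratio of a node's bounds. Both results survive tightening the bounds by linear programming. Thirdly, for Sigmoid and Tanh with the relaxations and split points of [12], hardness begins at one hidden layer. Every network we construct is safe for an elementary reason, so the difficulty lies entirely in choosing the splits.

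Section 2 fixes the model. Sections 3 and 4 treat ReLU and S-shaped networks. Section 5 draws the consequences for strategies, gives unconditional examples for the impact-score, and identifies cases in which such gaps can be decided in quasi-polynomial time.

**Related work.** Strategies have been based on estimates of bound improvement [5, 12, 13], learning [15] and lookahead [7]. The closest hardness result for neural networks that we know is due to Anderson et al. [1]. They show that choosing a first-layer partition that optimises an LP bound is NP-hard. Their result concerns one round of partitioning, whereas ours concern approximating the size of the whole adaptive tree.

For binary programs with $n$ variables, Gläser and Pfetsch [10] rule out a polynomial-time $2^{(1/2-\varepsilon)n}$-approximation of the smallest tree unless P = NP. They also transfer non-automatability results from tree-like resolution. In that setting bounds never deteriorate under branching, so the search of Ehrenfeucht and Haussler [9] and Beame and Pitassi [3] applies. A polynomial-against-exponential gap therefore cannot be NP-hard there unless NP has quasi-polynomial algorithms. Gaps of this kind are known for general resolution, whose proofs are not trees [2]. We obtain them for trees with at most $N$ options at each step.

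That refinement can loosen propagated bounds is known. Davis et al. [7] note it for CROWN, and Ren et al. [16] measure it and find it rare and mostly local on their benchmarks. Our contribution is its effect on the worst-case complexity of splitting.

## 2 PRELIMINARIES

A *problem* consists of a rational box $X$ and a feed-forward network $g:X\to\mathbb R$ with rational parameters, $N$ hidden nodes and a linear output. It is *safe* if $g<0$ on $X$. This is local robustness [12, Definition 1] for the outputs $(0,g)$, with the first class correct.

A node may read all earlier layers, including the input. Only the ReLU constructions use such skip connections. They can be replaced by $O(N)$ further ReLU nodes whose biases keep them always active. Splitting these is useless, so the results also hold for strictly layered networks if $N$ counts the other nodes.

Write $z_h$ and $y_h$ for the input and output of node $h$. A *branch* $B$ is a set of split constraints. Splitting $h$ at $p$ produces a lower child with $z_h\le p$ and an upper child with $z_h\ge p$. As in [12], a ReLU node is split at most once, at $0$. A Sigmoid or Tanh node $\sigma$ with current bounds $[l,u]$ is split where $\sigma(p)=(\sigma(l)+\sigma(u))/2$.

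We describe ESIP [12, 18] through the values it allows.

**Definition 1** (Runs)**.** *The runs of a branch $B$ start from an input $x\in X$ and are defined layer by layer. Each $z_h$ is computed by the network's affine map. The concrete bounds $[l,u]$ of $h$ are the range of $z_h$ over all runs of the earlier layers, intersected with the constraints of $B$ on $h$.*

*A split ReLU node outputs $0$ in the lower child and $z_h$ in the upper child. An unsplit ReLU node outputs $0$ if $u\le0$, and otherwise outputs $z_h$ if $l\ge0$. Every other node has linear relaxations $r_l,r_u$ on $[l,u]$ and may output any value with*
$$r_l(z_h)\le y_h\le r_l(z_h)+\Delta_h,\qquad \Delta_h=\max_{[l,u]}(r_u-r_l).\tag{1}$$

Substituting $y_h=r_l(z_h)+\Delta_h\eta_h$ with $\eta_h\in[0,1]$ makes every value affine in $(x,\eta)$. The coefficients of $\eta$ form the error matrices of [12], and the symbolic bounds are the extremes over $\eta$.

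For ReLU, $r_u$ is the chord and $r_l(z)=\frac{u}{u-l}z$. For Sigmoid and Tanh we need only intervals in $[0,\infty)$, where these functions are concave. There the optimal $r_l$ is the chord and the optimal $r_u$ is the tangent at the midpoint [12, Lemmas 2 and 4].

**Definition 2** (Closed trees)**.** *A branch $B$ is open if there is an $x\in X$ such that each constraint in $B\cup\{g\ge0\}$ is satisfied by some run on $x$. Otherwise it is closed. A closed tree is a finite tree of splits, starting from the empty branch, whose leaves are all closed. The least number of leaves of a closed tree is denoted by $\mathrm{opt}$.*

This is the LP test of [12], using the upper symbolic bound on $g$ as soundness requires. The local search of [12] has no effect on safe problems. By induction on the layers, an exact evaluation of the network that satisfies $B$ is a run of $B$. For a safe ReLU problem every fully split branch is closed, so $\mathrm{opt}\le2^N$.

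For ReLU we also consider the following variants.

**Definition 3** (Procedures)**.** *A slope rule is a function $F:\mathbb Q\cap(0,1)\to\mathbb Q\cap[0,1]$. An interval $[l,u]$ with $l<0<u$ has ratio $u/(u-l)$ and slope $\lambda=F(u/(u-l))$. A procedure with rule $F$ uses $r_l(z)=\lambda z$ in Definition 1, and may make either or both of these changes:*

1. *The upper limit in (1) is replaced by the chord $r_u(z_h)$.*
2. *Runs are required to satisfy the split constraints. Such a procedure is called tightened.*

ESIP has $F(r)=r$. CROWN [20] and DeepPoly [17] make the first change and round $r$ to $0$ or $1$. A tightened procedure recomputes concrete bounds by LP under the splits of earlier layers, and tests all constraints jointly.

## 3 RELU NETWORKS

We use first-layer nodes called *switches*, each of which can be split at the cost of one extra leaf. The set of unsplit switches determines the slopes of second-layer nodes called *testers*. Each tester with the wrong slope must be split, and each such split doubles the tree.

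The inputs are $x_1,\dots,x_n\in[-1,2]$ and $v_j\in Y_j$ for $j=1,\dots,M$, where each interval $Y_j$ contains $[-1,1]$. Switch $i$ outputs $s_i=\mathrm{ReLU}(x_i)$, and tester $j$ has input $z_j=v_j+\sum_i w_{ji}s_i$. Given targets $\mu_j\in[0,1]$ and $\theta>0$, put
$$g=\sum_{j=1}^M\big(\mu_jz_j-\mathrm{ReLU}(z_j)\big)-K\sum_{i=1}^n(x_i+1)-\theta,\tag{2}$$
where $K=\sum_j\big(\max_{v\in Y_j}|v|+3\sum_i|w_{ji}|\big)$. Since $\mu_jz\le\mathrm{ReLU}(z)$, we have $g\le-\theta$, so the problem is safe.

Fix a procedure and let $a=F(2/3)$. The output of an unsplit switch ranges over $J=[-a,b]$, where $b=2$ with the chord and $b=\max(2,3a)$ with (1). In either case
$$0\le a\le1,\qquad 2\le b\le3.$$

Call a branch *low* if it contains no constraint $x_i\ge0$, and let $T(B)$ be its set of unsplit switches. In a low branch with $T(B)=T$, an unsplit tester $j$ has the concrete bounds
$$I_j(T)=Y_j+\sum_{i\in T}w_{ji}J,$$
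whether or not the procedure is tightened. This sum of intervals contains $[-1,1]$. Let $\lambda_j(T)$ be its slope. We say that $T$ is *perfect* if $\lambda_j(T)=\mu_j$ for all $j$, and that $T$ *mistunes* $j$ if $|\lambda_j(T)-\mu_j|\ge\theta$.

**Lemma 1.** *For every procedure, the network (2) has these properties.*

1. *If $T$ is perfect, then $\mathrm{opt}\le n-|T|+1$.*
2. *In a closed low branch $B$, every tester mistuned by $T(B)$ is split.*
3. *If every $T$ mistunes at least $m$ testers, then $\mathrm{opt}\ge2^m$.*

*Proof.* (1) Split the switches outside $T$ in turn, always continuing in the lower child. Every run has $|s_i|\le3$, and hence $\sum_j|z_j|\le K$. Each tester outputs at least $\lambda z_j$ for some $\lambda\in[0,1]$, so the first sum in (2) is at most $K$. An upper child requires some $x_i\ge0$, and every run on such an input has $g\le K-K-\theta<0$. In the final low branch each tester outputs at least $\mu_jz_j$, so again $g\le-\theta$.

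(2) Suppose that $j$ is mistuned and unsplit, and write $\lambda=\lambda_j(T(B))$. Set all $x_i=-1$, set $v_j=\operatorname{sign}(\mu_j-\lambda)$, and set all other $v_k=0$. The exact evaluation has $z_k=v_k$ for every $k$. It satisfies $B$, so it is a run. Lowering the output of tester $j$ to $\lambda v_j$ gives another run satisfying $B$, with $g=|\mu_j-\lambda|-\theta\ge0$. Thus $B$ is open.

(3) Consider the *random descent* of a closed tree that takes the lower child at each switch split and a uniformly random child at each tester split. It ends in a closed low branch, in which at least $m$ testers are split by part 2. Each leaf is therefore reached with probability at most $2^{-m}$. □

We reduce from the following problem. We are given triples $S_1,\dots,S_n\subseteq\{0,\dots,n-1\}$, with each element in exactly three triples. Deciding whether some $T\subseteq\{1,\dots,n\}$ covers every element exactly once is NP-complete [11]. Standard polynomial fingerprinting lets us make every other $T$ mistune almost all testers.

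**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For ESIP, tightened or not, it is NP-hard to distinguish*
$$\mathrm{opt}\le N^\varepsilon\qquad\text{from}\qquad\mathrm{opt}\ge2^{N-N^\varepsilon}$$
*on safe ReLU problems with two hidden layers and skip connections. This holds even if all numerators and denominators are bounded by a polynomial in $N$.*

*Proof.* Let $N=(2n)^{\lceil1/\varepsilon\rceil}$ and $M=N-n$, so that $2n\le N^\varepsilon$. Choose a prime $q$ with $M<q\le2M$. For $1\le j\le M$ and $0\le e<n$, let $f_{je}=j^e\bmod q$ and $R_j=\sum_ef_{je}\le nq$. In (2), take
$$w_{ji}=3\sum_{e\in S_i}f_{je},\qquad Y_j=[-3nq-2R_j,\;3nq-2R_j],\qquad\mu_j=\frac12,\qquad\theta=\frac1{15nq}.$$

For a set $T$, let $d_e=|\{i\in T:e\in S_i\}|-1\in\{-1,0,1,2\}$. ESIP has $J=[-2/3,2]$, so $I_j(T)=[l,u]$ satisfies
$$u+l=-4R_j+\frac43\sum_{i\in T}w_{ji}=4\sum_ef_{je}d_e,\qquad u-l=6nq+\frac83\sum_{i\in T}w_{ji}\le30nq.$$
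Moreover, $\lambda_j(T)-\frac12=\frac{u+l}{2(u-l)}$. Hence $\lambda_j(T)=\mu_j$ if the integer $\sum_ef_{je}d_e$ is zero, and $T$ mistunes $j$ otherwise.

If $T$ is an exact cover, then $d=0$ and $T$ is perfect. Lemma 1 gives $\mathrm{opt}\le n+1\le N^\varepsilon$.

If $T$ is not an exact cover, then $\sum_ed_eZ^e$ is a non-zero polynomial over $\mathbb F_q$ of degree less than $n$. It vanishes at no more than $n-1$ of the points $1,\dots,M$. So $T$ mistunes at least
$$M-n+1\ge N-N^\varepsilon+1\tag{3}$$
testers. If there is no exact cover, Lemma 1 gives the lower bound. □

This proof uses the particular slope of ESIP. The next lemma provides testers for any rule that takes two different values.

**Lemma 2.** *Let $F$ be non-constant and $c\in\{0,2,3\}$. There are a rational $w$ and a rational interval $Y\supseteq[-1,1]$ such that $Y+wJ$ and $Y+cwJ$ have different slopes.*

*Proof.* Choose $\rho\in(0,1/2)$ such that $F$ is non-constant on $[\rho,1-\rho]$. By subdividing, we find rationals $r,r'$ in this interval with $F(r)\ne F(r')$ and $|r-r'|\le\rho/20$. If one of them is at most $1/2$, name them so that $r<r'\le3/5$, and let $J'=J$. Otherwise name them so that $r>r'>1/2$, and let $J'=-J$. With $b'$ the right endpoint of $J'$, put
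$$t=\frac{r'-r}{b'-r'(a+b)}.$$
In the first case the denominator is at least $(2b-3a)/5\ge1/5$. In the second it is at most $(a-b)/2\le-1/2$. Thus $0<t\le\rho/4$. The interval $H=[r-1,r]$ has ratio $r$, and $H+tJ'$ has ratio $\frac{r+tb'}{1+t(a+b)}=r'$.

For $c=0$, take $Y=H$ and $w$ with $wJ=tJ'$. For $c\in\{2,3\}$, take $w$ with $wJ=tJ'/(c-1)$, and $Y$ with $Y+wJ=H$. The endpoints of $Y$ are within $3t<\rho$ of those of $H$, so $Y$ is an interval with $0$ in its interior. In every case the two intervals in the statement are $H$ and $H+tJ'$, in some order. Scaling $Y$ and $w$ by a large positive integer preserves ratios and gives $Y\supseteq[-1,1]$. □

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and any procedure with a non-constant slope rule. It is NP-hard to distinguish $\mathrm{opt}\le N^\varepsilon$ from $\mathrm{opt}\ge2^{N^{1-\varepsilon}}$ on safe ReLU problems with two hidden layers and skip connections.*

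*Proof.* Fix $Y^c,w^c$ from Lemma 2 for $c\in\{0,2,3\}$, and let $\theta$ be the smallest of the three absolute slope differences. Let $Q=(4n)^{\lceil1/\varepsilon\rceil}$. For each element $e$ and each $c$, create $Q$ testers with input
$$v+w^c\sum_{i:\,e\in S_i}s_i.$$
Each has its own input $v\in Y^c$, and its target is the slope of $Y^c+w^cJ$. Then $Q\le N\le4nQ$, so $4n\le N^\varepsilon$ and $Q\ge N^{1-\varepsilon}$.

An exact cover is perfect. Any other $T$ covers some element $e$ exactly $c$ times with $c\in\{0,2,3\}$, and so mistunes the $Q$ testers of $(e,c)$. Lemma 1 completes the proof. □

## 4 SIGMOID AND TANH NETWORKS

Let $\sigma$ be Sigmoid or Tanh, with the relaxations and split points of [12]. Splitting such a node tilts its upper line, improving it for some inputs and worsening it for others. This makes a second layer unnecessary.

For a concave function and an interval $I$, let $U_I$ be its chord on $I$, raised by the largest gap on $I$ between the midpoint tangent and the chord. This is the upper limit in (1). The construction commutes with increasing affine changes of variable, with multiplication by positive constants, and with adding affine functions.

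We use a node with input $1+\omega s$, where $s\in[-1,1]$, and express its bounds in terms of $s$. Let $p_0$ be the split point of $[-1,1]$ and $p_1$ that of $[p_0,1]$.

**Lemma 3.** *For every $\delta>0$ there are rationals $\omega\in(0,1)$, $A,D>0$ and $C$ such that $|p_0|\le\delta$, $|p_1-\frac12|\le\delta$, and the function $\psi(s)=A\sigma(1+\omega s)-Ds+C$ and its lines $U_I$ satisfy, for all $s\in[-1,1]$,*
$$|\psi(s)+(s-\tfrac12)^2|\le\delta,\qquad|U_{[-1,1]}(s)-(s-\tfrac14)|\le\delta,$$
$$|U_{[p_0,1]}(s)|\le\delta,\qquad|U_{[-1,p_0]}(s)-2s|\le\delta.$$

*Proof.* Let $\kappa=-\sigma''(1)/2>0$. By Taylor's theorem, as $\omega\to0$ the function
$$\frac{\sigma(1+\omega s)-\sigma(1)-\sigma'(1)\omega s}{\kappa\omega^2}+s-\frac14$$
converges to $-(s-\frac12)^2$ uniformly on $[-1,1]$, together with its first derivative. Also $(\sigma(1+\omega s)-\sigma(1))/(\sigma'(1)\omega)\to s$ uniformly, so $p_0\to0$ and $p_1\to\frac12$. The three lines therefore converge to those of the quadratic on $[-1,1]$, $[0,1]$ and $[-1,0]$.

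A chord of a quadratic is parallel to the midpoint tangent, so these limits are the tangents at $0$, $\frac12$ and $-\frac12$. They are $s-\frac14$, $0$ and $2s$. Fix a rational $\omega$ for which all errors are at most $\delta/2$ and $D=\sigma'(1)/(\kappa\omega)-1>0$. Then replace $A,C,D$ by close enough rationals, which does not affect $p_0$ or $p_1$. □

So an unsplit node contributes about $s-\frac14$, and a node in its first upper child contributes about $0$. We arrange that leaving a node unsplit is profitable unless a neighbour in a graph is also unsplit.

We use the following known gap [4, 6]. There is a rational $\gamma\in(0,1)$ such that, given an $n$-vertex graph $G$ of maximum degree at most three and an integer $k\le n$, it is NP-hard to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k-\gamma n$. Here $\alpha$ is the independence number.

**Theorem 3.** *There is a $\beta>0$ such that, for ESIP with the relaxations and split points of [12], it is NP-hard to distinguish $\mathrm{opt}\le N$ from $\mathrm{opt}\ge2^{\beta N}$ on networks with one hidden layer of $\sigma$-nodes and no skip connections. This holds even if $g$ is concave and $g\le-N/128$ on $X$.*

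*Proof.* **Construction.** Apply Lemma 3 with $\delta=\gamma/128$. The inputs are $x_i,v_i\in[0,1]$ for each vertex and $t_e\in[0,1]$ for each edge. Write $t(i)=\sum_{e\ni i}t_e$ and put
$$s_i=\frac{3+t(i)+(13-\deg i)v_i-19x_i}{16},\qquad L_i=-Ds_i-\frac{t(i)}{32}-v_i-40nx_i.$$
The range of $s_i$ is exactly $[-1,1]$, and $|L_i|\le R:=D+40n+2$. Let $\tau=\delta/(12R^2)$.

Vertex $i$ has a *main* node with input $1+\omega s_i$ and output $y_i$. It also has an *auxiliary* node with input $\tau(L_i+R)$ and output $y_i'$. Thus $N=2n$. Define
$$\tilde L_i=\frac{y_i'-\sigma(0)}{\tau\sigma'(0)}-R,\qquad\theta=\frac{k-\gamma n/2}{16},\qquad g=\sum_i(Ay_i+C+\tilde L_i)+\theta.$$
All parameters are rational. The node inputs are non-negative and the output weights are positive, so $g$ is concave.

With $\Psi_i=Ay_i-Ds_i+C$, every run satisfies
$$g=\sum_i\Psi_i-\frac1{16}\sum_et_e-\sum_iv_i-40n\sum_ix_i+\theta+\sum_i(\tilde L_i-L_i).\tag{4}$$
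If the main node is evaluated exactly, then $\Psi_i=\psi(s_i)$. If its current interval is $I$, then the largest value of $\Psi_i$ over runs on a given input is $U_I(s_i)$.

For the auxiliary node we use $|\sigma''|\le1$ and $\sigma'(0)\ge1/4$. Its input $z$ lies in $[0,2\tau R]$, so $|\sigma(z)-\sigma(0)-\sigma'(0)z|\le2\tau^2R^2$. Its chord and midpoint tangent are each within $\tau^2R^2/2$ of $\sigma$, so its error $\Delta$ is at most $\tau^2R^2$. Since $3\tau^2R^2/(\tau\sigma'(0))\le\delta$, we have $|\tilde L_i-L_i|\le\delta$ whenever the node is exact or unsplit.

**Safety.** We have $-(s-\frac12)^2\le\frac s2-\frac3{16}$, and so $\psi(s_i)\le-\frac3{32}+\frac{t(i)}{32}+v_i+\delta$. As $\sum_it(i)=2\sum_et_e$, the exact network satisfies
$$g\le-\frac{3n}{32}+\theta+2\delta n\le-\frac n{64}.$$

**The case $\alpha(G)\ge k$.** Let $W$ be an independent set of size $k$. Split each main node outside $W$ once, always continuing in the upper child. This gives $n-k+1\le N$ leaves.

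A lower child requires some $s_i\le p_0\le1/16$, which forces $x_i\ge1/10$. Every $\Psi_j$ is at most $2+\delta$, so (4) gives $g\le(2+2\delta)n+\theta-4n<0$.

In the final branch, $\Psi_i\le\delta$ for $i\notin W$. For $i\in W$ we have $\Psi_i\le s_i-\frac14+\delta\le\frac{t(i)-1}{16}+v_i+\delta$. Independence gives $\sum_{i\in W}t(i)\le\sum_et_e$. Hence
$$g\le-\frac k{16}+\theta+2\delta n=-\frac{\gamma n}{64}<0,$$
and the tree is closed.

**The case $\alpha(G)\le k-\gamma n$.** Consider the $2^n$ *test inputs* with $x=0$, $t=0$ and $v\in\{0,1\}^n$. In any closed tree, each test input satisfies the constraints of some leaf. Fix a leaf $B$ satisfied by a test input with $v=v^*$.

Call vertex $i$ *free* if, at $x=0$ and $t=0$, the constraints of $B$ on its two nodes hold for both $v_i=0$ and $v_i=1$. Let $d$ be the number of vertices that are not free. At most $2^{n-d}$ test inputs satisfy $B$, so it suffices to prove that $d>\gamma n/128$.

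The main interval of a free vertex contains $3/16$ and a number that is at least $13/16$. Since $p_0<3/16<p_1<13/16$, this interval is $[-1,1]$ or $[p_0,1]$. Let $W$ be the set of free vertices with interval $[-1,1]$, and let $e(W)$ be the number of edges inside $W$. Define a new input as follows:

- set $x=0$;
- set $v_i=0$ at free vertices and $v_i=v_i^*$ elsewhere;
- set $t_e=1$ on edges inside $W$ and $t_e=0$ elsewhere.

This input satisfies $B$. Indeed, if $i\notin W$, then $t(i)=0$ and both nodes of $i$ receive values already known to be allowed. If $i\in W$, its main node is unsplit. Moreover, at $x=0$,
$$L_i=-\frac{3D}{16}-\Big(\frac D{16}+\frac1{32}\Big)t(i)-\Big(\frac{(13-\deg i)D}{16}+1\Big)v_i.$$
With $t(i)\le3$ and $v_i=0$, this lies between the two values that $L_i$ takes on test inputs. Both of those are allowed, so the constraints on the auxiliary node hold.

Take the run on this input in which the main nodes of free vertices are at their upper limits and all other nodes are exact. Then $\Psi_i\ge\frac{t(i)-1}{16}-\delta$ on $W$, and $\Psi_i\ge-\delta$ at the other free vertices. At the remaining vertices $s_i\in[0,1]$, so $\Psi_i-v_i\ge-2-\delta$. Since $\sum_{i\in W}t(i)=2e(W)$, equation (4) gives
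$$g\ge-\frac{|W|-e(W)}{16}-2d+\theta-2\delta n.$$
Deleting one endpoint of each edge inside $W$ shows that $|W|-e(W)\le\alpha(G)\le k-\gamma n$. Therefore $g\ge\gamma n/64-2d$. As $B$ is closed, $d>\gamma n/128$. The theorem follows with $\beta=\gamma/256$. □

## 5 SPLITTING STRATEGIES

We now turn from the size of the best tree to the task of finding it.

**Efficient strategies.** A *strategy* takes a problem and an open branch, and returns the node to split.

**Corollary 1.**

1. *Unless P = NP, in none of the settings of Theorems 1–3 can a closed tree be found in time polynomial in the problem size and $\mathrm{opt}$.*
2. *Assume NP ≠ RP and fix $\varepsilon\in(0,1)$. For every randomised polynomial-time strategy for ESIP, there are infinitely many safe two-hidden-layer ReLU problems with $\mathrm{opt}\le N^\varepsilon$ on which its expected number of leaves exceeds $2^{N-N^\varepsilon}$.*

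*Proof.* (1) Run the algorithm for the time it would need in the case of small $\mathrm{opt}$. In the other case, for large $N$, it has no time to write down a closed tree. This decides the gap problem.

(2) Suppose that a strategy exceeds the bound only finitely often. Given an exact cover instance, build the problem of Theorem 1. Follow the random descent of Lemma 1, asking the strategy for each split, until a closed branch $B$ is reached. This takes at most $N$ steps, each with an LP of polynomial size. Accept if $T(B)$ is an exact cover.

By (3) and Lemma 1, a leaf at which we reject is reached with probability at most $2^{-(N-N^\varepsilon+1)}$. So on all but finitely many positive instances we reject with probability at most $1/2$. Negative instances are never accepted. Hence NP = RP. □

**The impact-score.** For the strategy of [12] no complexity assumption is needed. Let $E_h$ be the coefficient of $\eta_h$ in $g$. For the outputs $(0,g)$, the impact-score [12, Definition 5] equals $\max(E_h,0)$ whenever the upper bound on $g$ is positive.

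**Proposition 1.** *Consider ESIP with the impact-score, in exact arithmetic and without a timeout.*

1. *For every $N\ge3$ there is a safe ReLU problem with $\mathrm{opt}=2$ on which it produces more than $2^{N-2}$ leaves.*
2. *There is a Tanh problem with two hidden nodes, $g\equiv-1/4$ and finite $\mathrm{opt}$ on which it does not terminate.*

*Proof.* (1) In (2), take two switches and $M=N-2$ testers $z_j=v_j+3s_1-3s_2$, with $Y_j=[-2,6]$, $\mu_j=1/2$ and $\theta=1/12$. The bounds and slopes are as follows.

| $T$ | $\{1,2\}$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
|---|---|---|---|---|
| $I_j(T)$ | $[-10,14]$ | $[-8,8]$ | $[-4,12]$ | $[-2,6]$ |
| $\lambda_j(T)$ | $7/12$ | $1/2$ | $3/4$ | $3/4$ |

At the root, the input with all $x_i=-1$ and all $v_j=-2$ has a run with $g=M/6-1/12>0$. Since $\{2\}$ is perfect, $\mathrm{opt}=2$.

At the root the testers have $E_h<0$, and the switches have $E_1=-M/6$ and $E_2=M/6$. So switch 2 is split first. In every low branch below its lower child, all testers are mistuned. The random descent shows that this subtree has at least $2^M$ leaves.

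(2) Let $g(x)=\tanh x-\tanh x-1/4$ on $[0,2]$, computed with two nodes. Repeatedly splitting both nodes drives their errors uniformly to zero, so $\mathrm{opt}$ is finite.

Suppose that the second node is unsplit in a branch containing $x=1$. Evaluating the first node exactly and the second on its chord gives $g=\tanh1-\frac12\tanh2-\frac14>0.02$. So the branch is open. The first node has $E_h>0$ and the second has $E_h<0$, so the first is split, and the same situation recurs in a child. □

Part 2 is consistent with [12], which claims only soundness for Tanh. It shows that completeness fails for this strategy even with a constant margin.

**Monotone bounding.** Call a ReLU procedure *monotone* if adding split constraints to a closed branch keeps it closed. Besides the procedures of Definition 3, we consider the *triangle procedure* [8]. It is tightened, and replaces (1) by $\mathrm{ReLU}(z_h)\le y_h\le r_u(z_h)$. The search below is that of [3, 9]; we include it to show where the hardness ends.

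**Proposition 2.** *For a safe ReLU problem with $\mathrm{opt}=S$, a closed tree with $(N+1)^{O(\log S)}$ leaves can be found with $(N+1)^{O(\log S)}$ tests of closedness in each of these cases:*

1. *the network has one hidden layer;*
2. *the procedure is tightened and has a constant slope rule;*
3. *the triangle procedure is used.*

*In case 3, $S$ is at most the optimum for any procedure of Definition 3.*

*Proof.* We first check monotonicity. Let $B'\supseteq B$. In case 1 the bounds of unsplit nodes do not depend on the branch, and the split constraints are conditions on the input. On an input satisfying $B'$ the newly split nodes are exact, so each run of $B'$ on it is a run of $B$.

In cases 2 and 3, every run of $B'$ is a run of $B$, by induction on the layers. If this holds for the earlier layers, then a node's bounds can only shrink. In $B'$ the node is either exact, or has the same lower limit and an upper limit that is no higher on the new interval. For the chord this follows from convexity, and for (1) from $\Delta_h=\max(-\lambda l,(1-\lambda)u)$.

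The triangle is the convex hull of the graph of ReLU over $[l,u]$. The same induction therefore shows that a triangle run of $B$ is a run of $B$ for every other procedure. This proves the last assertion.

Define $\mathrm{Find}(B,k)$ as follows. If $B$ is closed, return a leaf. Otherwise, if $k>0$, call $\mathrm{Find}(B',k-1)$ for both children $B'$ of every possible split. At the first success, call $\mathrm{Find}(B'',k)$ on the sibling $B''$ and join the two trees. Fail if $k=0$, if there is no first success, or if the last call fails.

Suppose that there is a closed tree below $B$ with fewer than $2^{k+1}$ leaves. Then $\mathrm{Find}(B,k)$ succeeds, by induction on the number of unsplit nodes. Indeed, if $B$ is open, one subtree at the root has fewer than $2^k$ leaves, so a first success occurs. By monotonicity the tree for $B$ restricts to a closed tree for $B''$ that is no larger, so the last call also succeeds.

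The number of tests satisfies $c_0=1$ and $c_k\le(N+1)(1+2Nc_{k-1})$, so $c_k\le(2(N+1)^2)^k$. Each returned leaf uses one test. Trying $k=0,1,\dots$ succeeds by $k=\lfloor\log_2S\rfloor$. □

At fixed depth each test takes polynomial time. So, unless NP has quasi-polynomial algorithms, Theorems 1 and 2 require their second hidden layer. Under the same assumption, the hardness in Theorem 2 holds for a tightened procedure exactly when its slope rule is non-constant.

## 6 CONCLUSIONS

Unless NP = RP, no polynomial-time strategy for ESIP brings the $2^N$ bound of [12] down to $2^{N-N^\varepsilon}$, even on ReLU problems that $N^\varepsilon$ branches can verify. Near-optimal splitting remains NP-hard for every non-constant slope rule. For Sigmoid and Tanh, with the relaxations and split points of [12], it is NP-hard at one hidden layer.

For ReLU, a guarantee is available by changing the bounding step. The triangle procedure verifies any problem that has an ESIP tree with $S$ leaves using $(N+1)^{O(\log S)}$ branches.

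These are worst-case results on constructed networks, and they do not conflict with the speed-ups measured in [12]. They do not cover slopes optimised separately for each bound [19], or freely chosen split points for S-shaped nodes.
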